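\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ltwo}{$\mathcal L_2$}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\DD}{\mathbb D}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dev}{dev}

\title{\bf An Exact Nonresonance Test for \ltwo~Observers of Left-Invertible Lur'e Systems with Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
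\maketitle

\begin{abstract}
We determine when the state and the unknown input of a Lur'e system with an exogenous input model can be estimated with \ltwo~performance. The slopes of the nonlinearity lie in a compact convex set of matrices, and the linear channel from the nonlinearity and the inputs to be rejected to the measurement is left invertible. No minimum phase or matching assumption is made. We give a nonresonance test on the invariant zeros, which is decidable for algebraic data. If it holds, a finite-dimensional observer with periodic resets converges exponentially, has finite noise gain, and has arbitrarily small gain from the inputs to be rejected. If it fails, then for some nonlinearity in the class no causal estimator does this. For decoupled nonlinearities and rationally independent frequencies, the test reduces to the classical rank condition for each constant slope. An example with two harmonics shows that this reduction is false in general. Decoupled monotone nonlinearities with unbounded slopes are also treated, under further rank assumptions and with noise-free measurements.
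\end{abstract}

\section{Introduction}

Disturbances, faults and attacks act on a plant as inputs that nobody measures. For linear plants, rank conditions tell us exactly when the state can be estimated in spite of them \cite{Hautus,CorlessTu}. For nonlinear plants, the usual tool is a copy of the plant with linear correction terms, whose gains come from a Riccati equation or a linear matrix inequality (LMI). Such designs exist for Lipschitz nonlinearities \cite{RajamaniCho,Aboky,Zemouche}, monotone nonlinearities \cite{Arcak}, and incremental quadratic constraints \cite{Acikmese}. A recent design enlarges the feasible set by reconstructing the nonlinear term from the output \cite{Annabi}. Corless and Chakrabarty \cite{CC} append a model of the unknown input to the plant and obtain \ltwo~observers for inputs that may be unbounded. They show that their LMI is feasible if the linear part satisfies detectability and nonresonance conditions and the Lipschitz constant is sufficiently small. Under a matching condition they obtain arbitrarily small gain.

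When such an LMI is infeasible, one does not learn whether an observer exists. Incremental detectability describes the existence of robust estimators for very general systems \cite{SontagWang,Allan,Schiller}. It is, however, a property of all pairs of trajectories, and it is usually checked by sufficient Lyapunov conditions again.

In this paper, we give an exact test for plants whose slopes lie in a compact convex set and whose linear part is left invertible. For finite gain, this covers every plant with one scalar Lipschitz nonlinearity that affects the output, whatever its Lipschitz constant. The test is necessary for any causal estimator to work for each nonlinearity in the class. It is sufficient for an explicit finite-dimensional observer, with arbitrarily small gain from designated inputs (Theorem~\ref{thm:main}). It remains necessary for a single smooth nonlinearity that attains the slopes of the class, if the noise gain is to be uniform over known inputs (Theorem~\ref{thm:fixed}). It is decidable for algebraic data (Theorem~\ref{thm:decide}).

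The test reveals an obstruction that has no linear counterpart. Several modes of the input model, each visible for every constant slope, can hide together when their frequencies satisfy an integer relation. For decoupled nonlinearities, we show that constant slopes decide the question if there is no such relation (Theorem~\ref{thm:linear}). Theorem~\ref{thm:mono} treats monotone nonlinearities under rank assumptions and with noise-free measurements. In a third-order example, the observer of \cite{CC} fails for all gains once the Lipschitz constant exceeds $\sqrt2$, while ours exists for every Lipschitz constant.

The closest exact results known to us concern controllability. Brammer \cite{Brammer} showed that sign constraints on inputs matter only at real eigenvalues. \c{C}aml{\i}bel, Heemels and Schumacher \cite{CHS} reduced invertible conewise linear systems to their zero dynamics. Our observer borrows the bank of candidates with a moving grid from supervisory estimation \cite{Chong}, and the variable scale from quantized control \cite{BL}. One argument in Theorem~\ref{thm:linear} comes from Logan's work on zero crossings \cite{Logan}.

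\section{Problem statement}

\subsection{Class of systems}

We work with the augmented plant
\begin{subequations}\label{eq:plant}
\begin{align}
\dot\xi&=\cA\xi+\cB_f f(t,q)+g_\xi(t)+\cB v+d_\xi,\\
q&=\cC_q\xi+g_q(t)+d_q,\\
y&=\cC\xi+\cD_f f(t,q)+g_y(t)+\cD v+d_y .
\end{align}
\end{subequations}
The state $\xi$ collects the plant state and the state of the exogenous input model. An estimate of $\xi$ therefore gives an estimate of any exogenous input that is a linear function of the model state. The output $y$ is measured. The nonlinearity $f(t,\cdot):\RR^{n_q}\to\RR^{n_f}$ and the inputs $g_\xi,g_q,g_y$ are known. They may also depend on $y(t)$. Our observers evaluate them only at the current time, so we absorb this dependence into $t$. We assume that $f$ is measurable in $t$, and that the known inputs and $f(t,q+g_q(t))$, for each fixed $q$, are locally integrable.

The unknown signals form two groups. From $v$ we want an arbitrarily small gain. From $d=(d_\xi,d_q,d_y)$ we want a finite gain. The input $v$ may be absent. Thus \eqref{eq:plant} covers the augmented plant of \cite{CC} when $f$ does not feed through to its own argument: the finite gain problem of that paper is obtained by putting all unknown signals into $d$.

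\begin{definition}
Let $\DD$ be a nonempty compact convex set of real $n_f\times n_q$ matrices, and let
\[
K=\{(q,\Delta q):q\in\RR^{n_q},\ \Delta\in\DD\}.
\]
We write $f\in\cF(\DD)$ if $(q-q',f(t,q)-f(t,q'))\in K$ for all $t,q,q'$.
\end{definition}

The set $K$ is a closed cone. The ball $\|\Delta\|\le\kappa$ gives the $\kappa$-Lipschitz nonlinearities. A box of diagonal matrices gives decoupled slope-restricted nonlinearities. Any $C^1$ function whose Jacobians lie in $\DD$ belongs to $\cF(\DD)$.

\subsection{Estimation objective}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the \ltwo~norm on $[t_0,\infty)$. A {\sf causal estimator} is any rule that produces an estimate $\hat\xi$ whose restriction to $[t_0,t]$ depends on $y$ only through its restriction to $[t_0,t]$. It may use $f$, the known inputs and an initial guess $\hat\xi_0$ in any way. Let $e=\hat\xi-\xi$ and $e_0=\hat\xi_0-\xi(t_0)$.

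\begin{definition}
An estimator has {\sf performance level} $\gamma\ge0$ if there are $\alpha,\beta>0$ such that, for all initial data, all known inputs and all $v,d\in\mathcal L_2$,
\begin{align}
|e(t)|&\le\beta e^{-\alpha(t-t_0)}|e_0|
+\beta\Big(\int_{t_0}^te^{-2\alpha(t-s)}\big(|v(s)|^2+|d(s)|^2\big)\,ds\Big)^{1/2},\label{eq:P1}\\
\|e\|_2&\le\gamma\|v\|_2+\beta\big(|e_0|+\|d\|_2\big).\label{eq:P2}
\end{align}
\end{definition}

These bounds give the exponential convergence, boundedness and \ltwo~gain required in \cite{CC}. We ask when every level $\gamma>0$ can be attained. If $v$ is absent, this asks whether an \ltwo~observer exists at all.

\section{Proposed observers}\label{sec:obs}

Put $B_u=[\cB_f\ \ \cB]$, $D_u=[\cD_f\ \ \cD]$ and
\[
\cR(s)=\begin{bmatrix}\cA-sI&B_u\\ \cC&D_u\end{bmatrix}.
\]

\begin{condition}[Left invertibility]\label{cond:A}
$\cR(s)$ has full column rank for some $s\in\mathbb C$.
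\end{condition}

The rank then drops at finitely many points, the {\sf zeros}. If $n_f=1$ and $v$ is absent, Condition~\ref{cond:A} says only that the transfer function from $f$ to $y$ is not identically zero.

When $d=0$, the difference of two motions with the same output solves
\begin{equation}\label{eq:zero}
\dot\xi=\cA\xi+\cB_fp+\cB v,\qquad 0=\cC\xi+\cD_fp+\cD v,
\end{equation}
where $p$ is the increment of $f$. A {\sf silent mode} is a nonzero solution of \eqref{eq:zero} of the form
\begin{equation}\label{eq:mode}
(\xi,p,v)(t)=e^{\sigma t}\sum_j\re\big(X_je^{i\omega_jt}\big),\qquad \sigma\ge0,
\end{equation}
with finitely many distinct $\omega_j\ge0$, and with $X_j$ real if $\omega_j=0$. Such a function solves \eqref{eq:zero} exactly when $\cR(\sigma+i\omega_j)X_j=0$ for every $j$. A silent mode is thus built from zeros on one vertical line. It is {\sf admissible} if $(\cC_q\xi(t),p(t))\in K$ for all $t\in\RR$.

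\begin{condition}[Nonresonance]\label{cond:B}
No silent mode is admissible.
\end{condition}

We now construct the observer under Conditions~\ref{cond:A} and~\ref{cond:B}. We may assume $0\in\DD$. Indeed, moving a term $\Delta_0q$, with $\Delta_0\in\DD$, from $f$ into the linear part preserves both conditions and changes $d$ by a fixed linear map. The pair $(\cA,\cC)$ is then detectable, since an undetectable eigenvector would give an admissible silent mode with $p=0$ and $v=0$. Choose $L$ such that $A_L=\cA+L\cC$ is Hurwitz, and put
\[
B_L=B_u+LD_u,\qquad
\Psi(s)=\begin{bmatrix}(sI-A_L)^{-1}B_L\\ I\end{bmatrix},\qquad
\cG(s)=[\cC\ \ D_u]\,\Psi(s).
\]
The design uses two lemmas, which are proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:split}
There are real matrices $Z,G,U$ and a real rational, possibly improper, matrix $R(s)$ such that
\begin{equation}\label{eq:split}
\Psi(s)=\big[U(sI-Z)^{-1}G+R(s)\big]\cG(s).
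\end{equation}
The finite poles of $R$ have negative real part, and the eigenvalues of $Z$ have non-negative real part. For every $a\ne0$, the function $Ue^{Zt}a$ is a nonzero solution of \eqref{eq:zero}.
\end{lemma}

Let $n_\zeta$ be the order of $Z$. Subscripts $\xi$ and $p$ denote the corresponding block rows, and
\[
N=U_\xi,\qquad F=U_p,\qquad Q=\cC_qN .
\]
For a function $\theta$ on an interval $I$, let $\dev_I\theta$ be its distance in $\mathcal L_2(I)$ from the constant functions. This is a seminorm. It can be computed with integrators, because $(\dev_I\theta)^2=\int_I|\theta|^2-|I|^{-1}|\int_I\theta|^2$.

\begin{lemma}\label{lem:sep}
There are $T,c_1,c_2>0$ with the following property. Let $a\in\RR^{n_\zeta}$, and let $\pi$ be measurable with $(Qe^{Zt}a,\pi(t))\in K$ on $[0,T]$. Then $\theta(t)=\int_0^t(Fe^{Zs}a-\pi(s))\,ds$ satisfies
\[
c_1|a|\le\dev_{[0,T]}\theta\le c_2|a| .
\]
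\end{lemma}

Fix an integer $\nu\ge1$ such that $s^{-\nu}R(s)$ is strictly proper, and let $\phi(s)=(1+\tau s)^{-\nu}$ with $\tau>0$. The first part of the observer is
\begin{subequations}\label{eq:obs}
\begin{align}
\dot\chi&=\cA\chi+\cB_f\hat p+g_\xi-Lr,& r&=y-\cC\chi-\cD_f\hat p-g_y,\\
\dot{\hat\zeta}&=Z\hat\zeta+Gr,& \rho&=\phi(s)R(s)\,r,\\
\hat\xi&=\chi+\rho_\xi+N\hat\zeta,& \hat p&=f(t,\hat q),\quad \hat q=\cC_q\hat\xi+g_q .
\end{align}
\end{subequations}
Here $\chi(t_0)=\hat\xi_0$, and all other states start at zero. There is no algebraic loop, since $\phi R$ is strictly proper.

The second part tests finitely many corrections to $\hat\zeta$. It is omitted if $n_\zeta=0$. Let $\mu=\|e^{ZT}\|$. Choose points $z_1,\dots,z_M$ such that each point of the unit ball of $\RR^{n_\zeta}$ is within $c_1/(2\mu c_2)$ of one of them. Let $t_k=t_0+kT$, $I_k=[t_k,t_{k+1})$ and $h_0=0$. On $I_k$, run
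\begin{subequations}\label{eq:bank}
\begin{align}
\eta_j(t)&=h_ke^{Z(t-t_k)}z_j,\\
\dot\theta_j&=f(t,\hat q+Q\eta_j)-\hat p-\rho_p-F(\hat\zeta+\eta_j),\qquad\theta_j(t_k)=0 .
\end{align}
\end{subequations}
Put $J_j=\dev_{I_k}\theta_j$, and let $j_*$ be the first index that minimizes $J_j$. At time $t_{k+1}$, reset
\begin{equation}\label{eq:reset}
\hat\zeta\ \leftarrow\ \hat\zeta+h_ke^{ZT}z_{j_*},\qquad h_{k+1}=\mu J_{j_*}/c_1 .
\end{equation}
Between resets the right-hand sides are globally Lipschitz in the observer state, so the observer is well posed.

\begin{theorem}\label{thm:main}
Consider plant \eqref{eq:plant} with a nonempty compact convex set $\DD$, and suppose that Condition~\ref{cond:A} holds. The following statements are equivalent.
\begin{enumerate}[(a)]
\item Condition~\ref{cond:B} holds.
\item For every $\gamma>0$, an observer \eqref{eq:obs}--\eqref{eq:reset} has performance level $\gamma$ for all $f\in\cF(\DD)$. Its parameters and the constants $\alpha,\beta$ do not depend on $f$.
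\item For every $f\in\cF(\DD)$ and every $\gamma>0$, there are a causal estimator and a finite-valued function $b$ such that $\|e\|_2\le b(e_0)+\gamma\|v\|_2$ whenever $d$ and the known inputs are zero.
\end{enumerate}
\end{theorem}

The proof is deferred to Section~\ref{sec:proofs}.

\begin{remark}
Only $\tau$ depends on $\gamma$. The number of candidates can be taken to satisfy $M\le(1+4\mu c_2/c_1)^{n_\zeta}$. This is independent of $\gamma$, but exponential in $n_\zeta$.
\end{remark}

\begin{remark}
If all zeros are stable, Condition~\ref{cond:B} is vacuous. This is the classical case, in which $f$ can be treated as one more unknown input. Input models lead out of this case. If $v$ is absent, $\cR$ is square and $f$ does not act on the model state, then every eigenvalue of the model is a zero. All its undamped modes then lie on the same vertical line.
\end{remark}

\subsection{Existence of observers for a fixed nonlinearity}

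The obstruction in Theorem~\ref{thm:main} does not depend on an unusual member of the class.

\begin{theorem}\label{thm:fixed}
Suppose that Condition~\ref{cond:A} holds. Let $f=f(q)$ be a time-invariant $C^1$ function whose Jacobians form a dense subset of $\DD$. Then Condition~\ref{cond:B} holds if and only if, for every $\gamma>0$, some causal estimator for this $f$ satisfies \eqref{eq:P2} with one constant $\beta$ for all known inputs.
\end{theorem}

This applies, for instance, to $f(q)=\kappa\sin q$ and $\DD=[-\kappa,\kappa]$. The proof is also in Section~\ref{sec:proofs}.

\subsection{Deciding the nonresonance condition}

\begin{theorem}\label{thm:decide}
Suppose that Condition~\ref{cond:A} holds, that the matrices in \eqref{eq:plant} have real algebraic entries, and that $\DD$ is given by polynomial inequalities with real algebraic coefficients. Then Condition~\ref{cond:B} is decidable. If also $0\in\DD$, there is a computable threshold $\kappa^\star$, algebraic or infinite, such that Condition~\ref{cond:B} holds for $\kappa\DD$, $\kappa\ge0$, exactly when $\kappa<\kappa^\star$.
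\end{theorem}

\begin{proof}
The zeros are finitely many computable algebraic numbers. Consider those on one line $\re s=\sigma\ge0$. Linear algebra in a number field gives rationally independent numbers $\Omega_1,\dots,\Omega_l$ and integer vectors $k_j$ with $\omega_j=k_j^\top\Omega$. By Kronecker's theorem, the curve $t\mapsto\Omega t$ is dense in the torus $(\RR/2\pi\mathbb Z)^l$. Since $K$ is a closed cone, \eqref{eq:mode} is admissible if and only if the $(\cC_q\xi,p)$ part of
\[
\sum_j\re\big(X_je^{ik_j^\top\vartheta}\big)
\]
lies in $K$ for every point $\vartheta$ of the torus. This expression is polynomial in the $X_j$ and in the sines and cosines of the entries of $\vartheta$. The existence of an admissible silent mode is therefore a first-order sentence over the reals, which Tarski's algorithm decides \cite{BPR}.

By quantifier elimination, the set of $\kappa\ge0$ for which Condition~\ref{cond:B} fails is a computable semialgebraic set with algebraic endpoints. It is upward closed, because $\kappa\DD$ increases with $\kappa$. It is also closed: along a convergent sequence of such $\kappa$, pass to modes on one line, normalize their coefficients, and take a convergent subsequence. Hence the set is empty or equal to $[\kappa^\star,\infty)$.
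\end{proof}

\section{Decoupled nonlinearities}

In this section $n_q=n_f$, and each component $f_i$ depends only on $t$ and $q_i$.

\subsection{Connection to linear rank conditions}

\begin{theorem}\label{thm:linear}
Let $\DD$ consist of the diagonal matrices with entries in bounded intervals $[\underline\delta_i,\overline\delta_i]$ of positive length, and suppose that Condition~\ref{cond:A} holds. For $\sigma\ge0$, let $\Omega_\sigma$ be the set of $\omega>0$ for which $\sigma+i\omega$ is a zero. Suppose that, for each $\sigma\ge0$, one of the following holds.
\begin{enumerate}[(i)]
\item The elements of $\Omega_\sigma$, if any, are rationally independent.
\item The point $\sigma$ is not a zero, and $\max\Omega_\sigma<2\min\Omega_\sigma$. Also, for some channel $l$, the number $\im\big(p_l\overline{(\cC_q\xi)_l}\big)$ has the same strict sign for all nonzero $(\xi,p,v)\in\ker\cR(\sigma+i\omega)$, $\omega\in\Omega_\sigma$.
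\end{enumerate}
Then Condition~\ref{cond:B} holds if and only if
\begin{equation}\label{eq:rank}
\begin{bmatrix}\cA+\cB_f\Delta\cC_q-\lambda I&\cB\\ \cC+\cD_f\Delta\cC_q&\cD\end{bmatrix}
\end{equation}
has full column rank for all $\Delta\in\DD$ and all $\lambda$ with $\re\lambda\ge0$.
\end{theorem}

This is Hautus's strong detectability condition \cite{Hautus}, imposed on each constant slope. When $v$ is absent it is plain detectability. Under the hypotheses of Theorem~\ref{thm:linear}, the smallness assumption of \cite[Section~3.1]{CC} can thus be replaced by a linear test for each slope. We begin with a lemma.

\begin{lemma}\label{lem:torus}
Let $u,u'$ be real linear combinations of $1,\cos\vartheta_j,\sin\vartheta_j$, $1\le j\le m$, with $uu'\ge0$ everywhere. Then either the means of $u$ and $u'$ have a positive product, or $\ell u=(1-\ell)u'$ for some $\ell\in[0,1]$.
\end{lemma}

\begin{proof}
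If $u$ or $u'$ vanishes identically, the second alternative holds. Otherwise they have the same strict sign on a dense set. If $u$ does not change sign, the first alternative follows.

Suppose that $u$ changes sign. After shifting the angles, $u=u_0+\sum_ju_j\cos\vartheta_j$ with $u_j\ge0$ and $|u_0|<\sum_{j\ge1}u_j$. Let $E$ be the set of zeros of $u$ at which every $\sin\vartheta_j$ is nonzero. It is nonempty: take all the cosines equal to $-u_0/\sum_{j\ge1}u_j$. The gradient of $u$ is nonzero on $E$, so $u$ takes both signs near each point of $E$. Hence $u'=0$ on $E$.

The set $E$ is invariant under each reflection $\vartheta_j\mapsto-\vartheta_j$, so $u'$ has no sine terms. Now view $u$ and $u'$ as affine functions of the cosines. Then $u'$ vanishes on the nonempty intersection of the hyperplane $u=0$ with the open cube $(-1,1)^m$. So $u'$ is a multiple of $u$, and the factor is positive.
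\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
A null vector $(\xi,v)$ of \eqref{eq:rank}, chosen real if $\lambda$ is real, gives the admissible silent mode $\re\big((\xi,\Delta\cC_q\xi,v)e^{\lambda t}\big)$. Conversely, let \eqref{eq:mode} be admissible and put $q=\cC_q\xi$.

\emph{Case (i).} For each channel $l$, put
\[
u_l=e^{-\sigma t}(p_l-\underline\delta_lq_l),\qquad u_l'=e^{-\sigma t}(\overline\delta_lq_l-p_l).
\]
Admissibility means that $u_lu_l'\ge0$. By Kronecker's theorem, this stays true when the phases $\omega_jt$ are replaced by independent angles. So Lemma~\ref{lem:torus} applies to each channel. Let $X_0$ be the coefficient of frequency zero in \eqref{eq:mode}.

Under either alternative, the means of $u_l$ and $u_l'$ have a non-negative product. Hence the components of $X_0$ satisfy $p=\Delta\cC_q\xi$ for some $\Delta\in\DD$. If $X_0\ne0$, then \eqref{eq:rank} loses rank at $\lambda=\sigma$.

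If $X_0=0$, the second alternative holds in every channel. It says that $p_l(t)=(\ell\underline\delta_l+(1-\ell)\overline\delta_l)q_l(t)$. Thus $p(t)=\Delta q(t)$ for a constant $\Delta\in\DD$, and any nonzero $X_j$ makes \eqref{eq:rank} lose rank at $\sigma+i\omega_j$.

\emph{Case (ii).} We show that no admissible mode exists, following \cite{Logan}. A nonzero real trigonometric polynomial with frequencies in $[\omega_-,\omega_+]$ has between $\omega_-t/\pi-O(1)$ and $\omega_+t/\pi+O(1)$ zeros in $[0,t]$. For a constant this is clear. Otherwise a high derivative is, after scaling, $C^1$-close to a sinusoid of the top frequency. If $\omega_->0$, a high zero-mean antiderivative is likewise close to a sinusoid of the bottom frequency. Rolle's theorem gives both bounds.

Write $e^{-\sigma t}p_l=\re P$ and $e^{-\sigma t}q_l=\re Y$, where $P=\sum P_je^{i\omega_jt}$ and $Y=\sum Y_je^{i\omega_jt}$. The sign hypothesis gives $Y\not\equiv0$. It also shows that $\im(P\overline Y)$ has the nonzero mean $\sum\im(P_j\overline{Y_j})$. Each zero of $q_l$ is a zero of $p_l$, and hence of $\im(P\overline Y)$. But the frequencies of $\im(P\overline Y)$ are at most $\max\Omega_\sigma-\min\Omega_\sigma$, which is less than $\min\Omega_\sigma$. This contradicts the zero count.
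\end{proof}

\subsection{Unbounded slopes}

Nonlinearities such as $q|q|$, which appears in the example of \cite{CC}, have no upper slope bound. Let $\cF_+$ be the class of decoupled $f$ for which each $f_i(t,\cdot)$ is continuous and nondecreasing. For this class, read Condition~\ref{cond:B} with the cone
\[
K=\{(q,p):p_iq_i\ge0\text{ for all }i\}.
\]

\begin{theorem}\label{thm:mono}
Suppose that $D_u=0$, $d_q=0$ and $d_y=0$, that $\cC B_u$ has full column rank, and that $\cC_q$ maps $\ker\cC$ onto $\RR^{n_f}$.
\begin{enumerate}[(a)]
\item If Condition~\ref{cond:B} holds, a finite-dimensional observer with periodic resets satisfies \eqref{eq:P1} and \eqref{eq:P2} with $\gamma=0$, on the interval of existence of the plant solution. The constants $\alpha,\beta$ are the same for all $f\in\cF_+$.
\item If Condition~\ref{cond:B} fails, there is $\gamma>0$ such that, for every $\beta$, some $f\in\cF_+$ admits no causal estimator satisfying \eqref{eq:P2}.
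\end{enumerate}
\end{theorem}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:fixed} and \ref{thm:mono}}\label{sec:proofs}

We take $t_0=0$, and start with the design lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\cR_L=\left[\begin{smallmatrix}I&L\\0&I\end{smallmatrix}\right]\cR$. Then $\cR_L\Psi=\left[\begin{smallmatrix}0\\ \cG\end{smallmatrix}\right]$, so Condition~\ref{cond:A} shows that $\cG$ has full column rank over the rational functions. Its Smith--McMillan form is $\cG=V_1\left[\begin{smallmatrix}\Sigma\\0\end{smallmatrix}\right]V_2$, with $V_1,V_2$ unimodular and $\Sigma$ invertible. Put $W=V_2^{-1}[\Sigma^{-1}\ \ 0]V_1^{-1}$. Then $W\cG=I$, and $\cG W$ is a polynomial matrix. By partial fractions,
\[
\Psi W=U(sI-Z)^{-1}G+R(s),
\]
where the first term is a minimal realization of the principal parts at the poles in $\re s\ge0$. Multiplying by $\cG$ gives \eqref{eq:split}.

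Neither $\cR_L\Psi W$ nor $\cR_LR$ has a pole in $\re s\ge0$. So $\cR_L(s)U(sI-Z)^{-1}G$ has none. Now
\[
\cR_L(s)U=H-\begin{bmatrix}N\\0\end{bmatrix}(sI-Z),\qquad H=\cR_L(0)U-\begin{bmatrix}NZ\\0\end{bmatrix}.
\]
Hence $H(sI-Z)^{-1}G$ is strictly proper and has no poles, so it vanishes. Controllability of $(Z,G)$ gives $H=0$, which says that $Ue^{Zt}a$ solves \eqref{eq:zero}. Observability of $(Z,U)$ shows that this solution is nonzero when $a\ne0$.
\end{proof}

\begin{lemma}\label{lem:exit}
Let $K$ be any closed cone for which Condition~\ref{cond:B} holds. Let $X(t)=Ue^{Zt}a$ be a nonzero solution of \eqref{eq:zero}, where the eigenvalues of $Z$ have non-negative real part. Then $(Qe^{Zt}a,Fe^{Zt}a)\notin K$ for some $t>0$.
\end{lemma}

\begin{proof}
As $t\to\infty$, we have $X(t)=e^{\sigma t}t^m(\Phi(t)+o(1))$, where $\sigma\ge0$ and $\Phi$ is a nonzero trigonometric polynomial. By Dirichlet's approximation theorem there are times $s_k\to\infty$ with $e^{i\omega s_k}\to1$ for every frequency $\omega$ of $\Phi$. Therefore
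\[
e^{-\sigma s_k}s_k^{-m}X(t+s_k)\to e^{\sigma t}\Phi(t)
\]
locally uniformly in $t\in\RR$. The limit solves \eqref{eq:zero} in integral form, so it is a silent mode. If the conclusion were false, this mode would be admissible, because $K$ is a closed cone.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $|a|=1$. By Lemma~\ref{lem:exit}, at some positive time the vector $Fe^{Zt}a$ lies outside the compact convex set $\DD Qe^{Zt}a$. Separation and continuity give a unit vector $\ell$, a number $c_0>0$, a compact interval $I\subset(0,\infty)$ of positive length, and a neighborhood of $a$, such that
\[
\ell^\top(F-\Delta Q)e^{Zt}a'\ge c_0
\]
for all $\Delta\in\DD$, all $t\in I$ and all $a'$ in the neighborhood. For such $a'$, the function $\ell^\top\theta$ has derivative at least $c_0$ on $I$. Thus
\[
(\dev_I\theta)^2=\frac1{2|I|}\int_I\int_I|\theta(t)-\theta(s)|^2\,ds\,dt\ge\frac{c_0^2|I|^3}{12}.
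\]
Cover the unit sphere with finitely many of these neighborhoods, and choose $T$ so that $[0,T]$ contains their intervals. Homogeneity gives the lower bound. The upper bound holds because $\DD$ is bounded.
\end{proof}

From now on, $c$ denotes constants that do not depend on $\tau$, $f$ or the signals. Constants $c_\tau$ may also depend on $\tau$. Let $\alpha>0$ satisfy $e^{\alpha T}<2$. For $\alpha'\in\{0,\alpha\}$, put
\[
\|x\|_{(t)}=\Big(\int_0^te^{2\alpha's}|x(s)|^2ds\Big)^{1/2}.
\]
The next lemma describes the effect of the resets.

\begin{lemma}\label{lem:zoom}
Let $n$ be locally square integrable and $m_k=\|n\|_{\mathcal L_2(I_k)}$. Let $\tilde\zeta$ satisfy $|\dot{\tilde\zeta}-Z\tilde\zeta|\le c|n|$ on each $I_k$ and jump by $-h_ke^{ZT}z_{j_*}$ at $t_{k+1}$, with $j_*$ and $h_k$ chosen as in Section~\ref{sec:obs}. Suppose that, on each $I_k$ and for every $j$,
\begin{equation}\label{eq:sandwich}
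c_1|a_j|-cm_k\le J_j\le c_2|a_j|+cm_k,\qquad a_j=\tilde\zeta(t_k)-h_kz_j .
\end{equation}
Then $\|\tilde\zeta\|_{(t)}+e^{\alpha't}|\tilde\zeta(t)|\le c\big(|\tilde\zeta(0)|+\|n\|_{(t)}\big)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $m_{-1}=|\tilde\zeta(0)|$. Variation of constants and the lower bound in \eqref{eq:sandwich} give
\[
|\tilde\zeta(t_{k+1})|\le\mu|a_{j_*}|+cm_k\le h_{k+1}+cm_k .
\]
So for every $k\ge0$, the point $\tilde\zeta(t_k)$ is within $cm_{k-1}$ of the ball of radius $h_k$. By the choice of the $z_j$, some $j$ has $|a_j|\le c_1h_k/(2\mu c_2)+cm_{k-1}$. The upper bound in \eqref{eq:sandwich} and the minimality of $J_{j_*}$ now give
\[
h_{k+1}\le\tfrac12h_k+c(m_{k-1}+m_k).
\]
Since $h_0=0$, it follows that $|\tilde\zeta(t_k)|\le c\sum_{i=-1}^{k-1}2^{i-k}m_i$. As $e^{\alpha'T}<2$, Young's convolution inequality yields
\[
\sum_{k:\,t_k\le t}e^{2\alpha't_k}|\tilde\zeta(t_k)|^2\le c\big(|\tilde\zeta(0)|^2+\|n\|_{(t)}^2\big).
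\]
Finally, $|\tilde\zeta(s)|\le c|\tilde\zeta(t_k)|+c\|n\|_{\mathcal L_2(t_k,s)}$ for $s\in I_k$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Statement (b) clearly implies (c).

\medskip\noindent\emph{(a) implies (b).} Decrease $\alpha$ so that the eigenvalues of $A_L$ and the finite poles of $R$ lie in $\re s<-\alpha$. Let $\tau\le1/(2\alpha)$. All filters below have zero initial state.

\emph{Step 1: the linear part.} Put $p=f(t,q)$, $\tilde u=(p-\hat p,v)$ and $\varepsilon=\xi-\chi$. Then
\[
\dot\varepsilon=A_L\varepsilon+B_L\tilde u+d_\xi+Ld_y,\qquad r=\cC\varepsilon+D_u\tilde u+d_y .
\]
Split $\varepsilon=\varepsilon_u+\varepsilon_d$ and $r=\cG\tilde u+r_d$, where $\varepsilon_u$ is the response to $\tilde u$ from zero initial state. We have
\begin{equation}\label{eq:noise}
\|\varepsilon_d\|_{(t)}+\|r_d\|_{(t)}+e^{\alpha't}|\varepsilon_d(t)|\le c\big(|e_0|+\|d\|_{(t)}\big).
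\end{equation}
Let $S=R\cG$. Its poles lie in $\re s<-\alpha$. By \eqref{eq:split}, $S$ is proper and $S_\xi$ is strictly proper. Define $\zeta=(sI-Z)^{-1}G\cG\tilde u$ and $\tilde\zeta=\zeta-\hat\zeta$. Then $\tilde\zeta(0)=0$, and $\dot{\tilde\zeta}=Z\tilde\zeta-Gr_d$ between resets.

By \eqref{eq:split}, $(\varepsilon_u,\tilde u)=U\zeta+S\tilde u$. Also $\rho=\phi S\tilde u+\phi Rr_d$. Hence
\begin{equation}\label{eq:identity}
\xi-\hat\xi=N\tilde\zeta+n_\xi,\qquad p=\hat p+\rho_p+F\zeta+\dot\psi+n_p,
\end{equation}
where
\[
n_\xi=(1-\phi)S_\xi\tilde u-\phi R_\xi r_d+\varepsilon_d,\qquad
\psi=\frac{1-\phi}{s}\,S_p\tilde u,\qquad n_p=-\phi R_pr_d .
\]
On $\re s\ge-\alpha$ we have $|1+\tau s|\ge1/2$, and therefore $|1-\phi(s)|\le2^{\nu+1}\tau|s|$. Both $sS_\xi$ and $S_p$ are bounded there. Let $n=(n_\xi,\psi,n_p,r_d,d_q)$. Parseval's theorem, causality and \eqref{eq:noise} give
\begin{equation}\label{eq:n}
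\|n\|_{(t)}\le c\tau\|\tilde u\|_{(t)}+c_\tau\big(|e_0|+\|d\|_{(t)}\big).
\end{equation}

\emph{Step 2: the candidates.} With $a_j$ and $m_k$ as in Lemma~\ref{lem:zoom}, we have $|\tilde\zeta-\eta_j-e^{Z(t-t_k)}a_j|\le cm_k$ on $I_k$. By \eqref{eq:bank} and \eqref{eq:identity},
\begin{align*}
\dot\theta_j&=F(\tilde\zeta-\eta_j)-\big[f(t,q)-f(t,\hat q+Q\eta_j)\big]+\dot\psi+n_p,\\
q-\hat q-Q\eta_j&=Q(\tilde\zeta-\eta_j)+\cC_qn_\xi+d_q .
\end{align*}
Put $\pi(t)=f(t,q)-f(t,q-Qe^{Z(t-t_k)}a_j)$, so that $(Qe^{Z(t-t_k)}a_j,\pi(t))\in K$. The class $\cF(\DD)$ is uniformly Lipschitz. Hence the bracket above differs from $\pi$ by at most $c(m_k+|n_\xi|+|d_q|)$. Integration shows that, on $I_k$,
\[
\Big|\theta_j(t)-\int_{t_k}^t\big(Fe^{Z(s-t_k)}a_j-\pi(s)\big)ds-\psi(t)+\psi(t_k)\Big|\le cm_k .
\]
The seminorm $\dev_{I_k}$ ignores the constant $\psi(t_k)$, and $\dev_{I_k}\psi\le m_k$. Lemma~\ref{lem:sep} therefore gives \eqref{eq:sandwich}. By Lemma~\ref{lem:zoom} and \eqref{eq:identity},
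\begin{equation}\label{eq:e}
\|e\|_{(t)}\le c\|n\|_{(t)},\qquad e^{\alpha't}|e(t)|\le c\|n\|_{(t)}+e^{\alpha't}|n_\xi(t)| .
\end{equation}
If $n_\zeta=0$, these bounds follow from \eqref{eq:identity} alone.

\emph{Step 3: closing the loop.} The Lipschitz bound gives $|\tilde u|\le c(|e|+|d|)+|v|$. Combining this with \eqref{eq:n} and \eqref{eq:e},
\[
\|e\|_{(t)}\le c\tau\big(\|e\|_{(t)}+\|v\|_{(t)}\big)+c_\tau\big(|e_0|+\|d\|_{(t)}\big).
\]
All these norms are finite. Choose $\tau$ so that $c\tau\le\frac12\min\{1,\gamma\}$. Then
\[
\|e\|_{(t)}\le\gamma\|v\|_{(t)}+c_\tau\big(|e_0|+\|d\|_{(t)}\big).
\]
With $\alpha'=0$ and $t\to\infty$, this is \eqref{eq:P2}.

Now take $\alpha'=\alpha$. The last inequality bounds $\|\tilde u\|_{(t)}$ and $\|n\|_{(t)}$ by $c_\tau(|e_0|+\|v\|_{(t)}+\|d\|_{(t)})$. The signal $n_\xi-\varepsilon_d$ is the response to $(\tilde u,r_d)$ of a strictly proper filter with poles in $\re s<-\alpha$. By the Cauchy--Schwarz inequality and \eqref{eq:noise}, the quantity $e^{\alpha t}|n_\xi(t)|$ obeys the same bound. So \eqref{eq:e} gives \eqref{eq:P1}.

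\medskip\noindent\emph{(c) implies (a).} Suppose that $(\xi^*,p^*,v^*)$ is an admissible silent mode, and let $q^*=\cC_q\xi^*$. By Condition~\ref{cond:A}, the matrix $\left[\begin{smallmatrix}B_u\\D_u\end{smallmatrix}\right]$ has full column rank, so $\xi^*\not\equiv0$. The translates of the trigonometric polynomial $e^{-\sigma t}\xi^*$ lie in a compact set of nonzero trigonometric polynomials. Their \ltwo~norms on $[0,1]$ are thus bounded away from zero. Since $e^{-\sigma t}v^*$ is bounded, there is $\gamma>0$ with
\begin{equation}\label{eq:diverge}
\|\xi^*\|_{\mathcal L_2(0,k)}-\gamma\|v^*\|_{\mathcal L_2(0,k)}\to\infty
\end{equation}
as $k\to\infty$ through the integers.

By Filippov's measurable selection lemma, there is a measurable $\Delta(t)\in\DD$ with $p^*(t)=\Delta(t)q^*(t)$. Take $f(t,q)=\Delta(t)q$ and $\hat\xi_0=0$. Compare the zero motion with the motion that starts at $\xi^*(0)$ and has input $v^*$ on $[0,k]$ and zero afterwards. Both have $y=0$ on $[0,k]$, so a causal estimator returns the same estimate there. Statement (c) and the triangle inequality give
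\[
\|\xi^*\|_{\mathcal L_2(0,k)}\le b(0)+b(-\xi^*(0))+\gamma\|v^*\|_{\mathcal L_2(0,k)} .
\]
This contradicts \eqref{eq:diverge}. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Sufficiency follows from Theorem~\ref{thm:main}. Suppose that Condition~\ref{cond:B} fails. Take the mode, $\Delta(t)$ and $\gamma$ as above, and suppose that a causal estimator satisfies \eqref{eq:P2}. Fix $k$ and $\epsilon>0$. By compactness of $\DD$, there is a measurable $g_q$ with finitely many values such that $\|f'(g_q(t))-\Delta(t)\|\le\epsilon$. Put $g_\xi=-\cB_ff(g_q)$, $g_y=-\cD_ff(g_q)$ and $\hat\xi_0=0$. Then $\xi\equiv0$ is a motion with $y\equiv0$, $v=0$ and $d=0$. By \eqref{eq:P2}, the estimator answers $y\equiv0$ with $\hat\xi=0$.

For small $h>0$, the mismatch
\[
m=hp^*-f(g_q+hq^*)+f(g_q)
\]
satisfies $|m|\le2\epsilon h|q^*|$ on $[0,k]$. On that interval, $h\xi^*$ is a motion with $y=0$, input $hv^*$ and noise $d=(\cB_fm,0,\cD_fm)$. Set $v$ and $d$ to zero afterwards. Apply \eqref{eq:P2}, divide by $h$, and let $\epsilon\to0$. The result is
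\begin{equation}\label{eq:limit}
\|\xi^*\|_{\mathcal L_2(0,k)}\le\gamma\|v^*\|_{\mathcal L_2(0,k)}+\beta|\xi^*(0)|
\end{equation}
for every $k$, contrary to \eqref{eq:diverge}. \qed

\subsection{Proof of Theorem \ref{thm:mono}}

The rank assumption on $\cC B_u$ implies Condition~\ref{cond:A}.

\medskip\noindent\emph{Part (a).} Let $\Lambda$ be a left inverse of $\cC B_u$, and let $\Lambda_f$ consist of its first $n_f$ rows. Put $\Pi=I-B_u\Lambda\cC$ and $\bar y=y-g_y=\cC\xi$. Let the columns of $N$ be a basis of the undetectable subspace of $(\Pi\cA,\cC)$. Then $\cC N=0$ and $\Pi\cA N=NZ$, where the eigenvalues of $Z$ have non-negative real part. With
\[
U=\begin{bmatrix}N\\-\Lambda\cC\cA N\end{bmatrix},\qquad F=-\Lambda_f\cC\cA N,\qquad Q=\cC_qN,
\]
each function $Ue^{Zt}a$, $a\ne0$, is a nonzero solution of \eqref{eq:zero}. Lemma~\ref{lem:exit} and compactness of the unit sphere give $T,c_0>0$ with the following property. For each $a$ there are a channel $i$, a sign $\varsigma$ and an interval $I\subset[0,T)$ of length $c_0$ on which
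\begin{equation}\label{eq:signs}
\varsigma(Qe^{Zt}a)_i\ge c_0|a|,\qquad\varsigma(Fe^{Zt}a)_i\le-c_0|a| .
\end{equation}

Choose $L$ so that $\Pi\cA+L\cC$ is Hurwitz on an invariant complement of the range of $N$. In place of \eqref{eq:obs}, use the classical decoupling observer
\[
\hat\xi=\chi+B_u\Lambda\bar y,\qquad\dot\chi=\Pi(\cA\hat\xi+g_\xi)+L(\cC\hat\xi-\bar y),\qquad\hat\xi(0)=\hat\xi_0 .
\]
Since $\Pi B_u=0$, we have $\dot e=(\Pi\cA+L\cC)e-\Pi d_\xi$. Write $-e=N\tilde\zeta+n_\xi$, with $n_\xi$ in the complement, and put $n=(n_\xi,d_\xi)$. Then $|\dot{\tilde\zeta}-Z\tilde\zeta|\le c|n|$. For small $\alpha$,
\begin{equation}\label{eq:nmono}
\|n\|_{(t)}+e^{\alpha't}|n_\xi(t)|\le c\big(|e_0|+\|d\|_{(t)}\big).
\end{equation}
If the undetectable subspace is trivial, this finishes the proof.

Otherwise keep $\eta_j$ as in \eqref{eq:bank}, and put $\xi^j=\hat\xi+N\eta_j$ and $q^j=\cC_q\xi^j+g_q$. Use the test signals
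\[
\dot\theta_j=\Lambda_f\big(\dot{\bar y}-\cC\cA\xi^j-\cC g_\xi\big)-f(t,q^j+\theta_j),\qquad\theta_j(t_k)=0,\qquad J_j=\sup_{I_k}|\theta_j| .
\]
With $\theta_j-\Lambda_f\bar y$ as the state, no differentiation is needed. Solutions exist locally by Carath\'eodory's theorem and are unique in forward time by monotonicity. The upper bound below shows that they do not escape. At $t_{k+1}$, add $h_kNe^{ZT}z_{j_*}$ to $\chi$ and update $h_k$ as in \eqref{eq:reset}. This does not change $n_\xi$.

We verify \eqref{eq:sandwich}, with constants that do not depend on the points $z_j$. On $I_k$,
\[
\xi-\xi^j=Ne^{Z(t-t_k)}a_j+\iota(t),\qquad\sup_{I_k}|\iota|+\int_{I_k}|\dot\iota|\le cm_k,
\]
because $n_\xi$ and $\tilde\zeta$ solve linear equations driven by $d_\xi$. Put $o=q-q^j-\theta_j$. The plant equation gives
\begin{equation}\label{eq:thetamono}
\dot\theta_j=\big[f(t,q)-f(t,q-o)\big]+\Lambda_f\cC\big(\cA(\xi-\xi^j)+d_\xi\big).
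\end{equation}
Each component of the bracket is zero or has the sign of the corresponding component of $o$. The bracket enters $\dot o$ with a minus sign, so it cannot increase any $|o_i|$. The initial value of $o$, and the $\mathcal L_1(I_k)$ norms of the other terms of $\dot o$, are at most $c(|a_j|+m_k)$. Hence $\sup|o|\le c(|a_j|+m_k)$, and $J_j$ obeys a bound of the same form.

For the lower bound, apply \eqref{eq:signs} to $a_j$. If $\varsigma o_i<0$ somewhere on $t_k+I$, then $J_j\ge c_0|a_j|-cm_k$. Otherwise \eqref{eq:thetamono} gives
\[
\varsigma(\dot\theta_j)_i\ge c_0|a_j|-c(|\iota|+|d_\xi|)
\]
on $t_k+I$, so that $2J_j\ge c_0^2|a_j|-cm_k$. This proves \eqref{eq:sandwich} for suitable $c_1,c_2$, which we use to choose the $z_j$ and to update $h_k$. Lemma~\ref{lem:zoom} and \eqref{eq:nmono} now give \eqref{eq:P1} and \eqref{eq:P2} with $\gamma=0$.

\medskip\noindent\emph{Part (b).} Take an admissible silent mode and $\gamma$ satisfying \eqref{eq:diverge}. Suppose that some $\beta$ serves for all $f\in\cF_+$. Choose $\Gamma$ with $\cC\Gamma=0$ and $\cC_q\Gamma=I$. For $\epsilon>0$, let
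\[
f_i(t,q)=\frac{p_i^*(t)}{q_i^*(t)+\epsilon p_i^*(t)}\,q_i,
\]
with $0/0$ read as $0$. The slopes lie in $[0,1/\epsilon]$, so $f\in\cF_+$. With zero known inputs, $\xi^*+\epsilon\Gamma p^*$ is a motion with $y=0$, input $v^*$ and noise $d_\xi=\epsilon(\Gamma\dot p^*-\cA\Gamma p^*)$. Truncate the inputs at time $k$, compare with the zero motion, and let $\epsilon\to0$. This gives \eqref{eq:limit}, which is again a contradiction. \qed

\section{Examples}

In both examples $v$ is absent and $\DD=[-\kappa,\kappa]$.

\subsection{An unbounded input}

Consider a scalar plant whose measurement is corrupted by a growing oscillation:
\[
\dot x=f(t,x)+g(t),\qquad y=x+w,\qquad\ddot w-2\dot w+2w=d .
\]
The zeros are $\lambda=1+i$ and its conjugate. The null vector at $\lambda$ has $p=\lambda q$, and no real slope equals $\lambda$. By Theorems~\ref{thm:main} and~\ref{thm:linear}, an \ltwo~observer exists for every $\kappa$.

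Now take $f=\kappa\sin x$ and the observer of \cite{CC}, with any gains $L_1,L_2$. A constant $g$ makes any value of $x$ an equilibrium. Exponential convergence therefore requires
\[
\cA+L_1\cC+\delta\cB_f(\cC_q+L_2\cC)
\]
to be Hurwitz for all $|\delta|\le\kappa$. Its characteristic polynomial $P_\delta$ is affine in $\delta$, and the null vector shows that $P_\lambda(\lambda)=0$. So $P_\delta(\lambda)$ is a fixed nonzero multiple of $\lambda-\delta$.

Every convex combination of $P_{-\kappa}$ and $P_\kappa$ is Hurwitz. Hence $H=P_{-\kappa}/P_\kappa$ omits $(-\infty,0]$ on the right half-plane, and $\sqrt H$ is a positive real function. The Schwarz--Pick inequality at $\lambda$ and $\bar\lambda$ gives $|\arg\sqrt{H(\lambda)}|\le\arg\lambda=\pi/4$. Thus
\[
0\le\re H(\lambda)=\re\frac{\lambda+\kappa}{\lambda-\kappa}=\frac{2-\kappa^2}{|\lambda-\kappa|^2}.
\]
For $\kappa>\sqrt2$, no choice of gains, multipliers or Lyapunov function makes that observer work.

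\subsection{A harmonic resonance}

Consider an oscillator with nonlinear damping, whose position is measured together with two tones:
\[
5\ddot x+6x=f(t,\dot x),\qquad y=x+w_1+w_2,\qquad\ddot w_1+w_1=0,\qquad\ddot w_2+\omega^2w_2=0,
\]
where $\omega>0$, $\omega\ne1$ and $\omega^2\ne6/5$. The zeros are $\pm i$ and $\pm i\omega$. At each of them, the ratio $p/q=(5\lambda^2+6)/\lambda$ is nonzero and purely imaginary. So the system is observable for every constant real slope.

If $\omega$ is irrational, case (i) of Theorem~\ref{thm:linear} applies. If $1/2<\omega<1$, case (ii) applies. In both cases an \ltwo~observer exists for every $\kappa$.

If $\omega=2$, take $x=7\sin t-\sin2t$, $w_1=-7\sin t$ and $w_2=\sin2t$. Then $y=0$, and
\[
q=\dot x=(1+4\cos t)(2-\cos t),\qquad p=5\ddot x+6x=7(1+4\cos t)\sin t .
\]
Thus $p=\delta(t)q$ with $\delta(t)=7\sin t/(2-\cos t)$, and $|\delta(t)|\le7/\sqrt3$. For $\kappa\ge7/\sqrt3$ this silent mode is admissible. No causal estimator then has square integrable error for all initial states when $f=\delta(t)q$.

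The resonance is felt at nearby frequencies too. For $\omega\ne2$, the same motion has $y=0$ if the noise $(\omega^2-4)w_2$ is added to the equation for $w_2$. Applying \eqref{eq:P2} on long intervals shows that every causal estimator for this $f$ has $\beta\ge1/|\omega^2-4|$.

\section{Conclusions}

For left-invertible Lur'e systems with slopes in a compact convex set, \ltwo~observers exist for the whole class, with arbitrarily small gain from the designated inputs, exactly when no silent mode is admissible. The condition is decidable for algebraic data. For decoupled nonlinearities it can differ from the linear rank condition only when frequencies on a common vertical line satisfy an integer relation. Without left invertibility the problem contains the absolute stability problem, as the case $\cC=0$, $D_u=0$ shows, and we make no claim about it. We have not determined the smallest noise gain or the smallest number of candidates.

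\end{document}
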